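\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{theoremagain}{Theorem 1}

\newcommand{\D}{\mathcal{D}^{(n)}}
\newcommand{\Pobs}{\mathcal{P}_{XY}}
\newcommand{\Pin}{\mathcal{P}_{XY|U=u}}
\newcommand{\Pout}{\mathcal{P}_{XY|U\neq u}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rhat}{\hat{\mathcal{R}}}
\newcommand{\eu}{\epsilon_{unobs}}
\newcommand{\en}{\varepsilon_n}
\newcommand{\lsup}{\lambda_{\sup}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{Two Witnesses for Doctor Rashomon: A Short Proof of Variable Importance Coverage with Unobserved Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variable importance (VI) score can mislead when relevant features are missing from the data and when many models fit the data well. The UNIVERSE interval of Donnelly, Katta, Borgonovo, and Rudin covers the true VI despite both problems. Its original analysis first shows that an empirical \textit{Rashomon set}, the set of models with small training loss, contains an entire population Rashomon set. We give a short proof that omits this step. The true VI is an average over unobserved subgroups, so one subgroup lies at or below it and one lies at or above it, and only the models of these two \textit{witnesses} need to be kept. The only outside result we use is Hoeffding's inequality. The proof also strengthens the theorem: the size of the Rashomon set, which appears in the original threshold, can be replaced by the number $2$.
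\end{abstract}

\section{INTRODUCTION} \label{sec:intro}

An analyst who asks how much an outcome depends on a variable faces two obstacles. Equally accurate models can rely on different variables, which is known as the \textit{Rashomon effect} \citep{breiman2001}. In addition, the outcome may depend on features that nobody recorded. \citet{donnelly2026} handle both with a method called UNIVERSE. It computes the range of variable importance (VI) over all models with small empirical loss, and then widens this range to allow for sampling error and for differences between unobserved subgroups. Their main result, Theorem~3 of that paper, says that the resulting interval contains the VI of the true conditional mean function with high probability.

Their proof passes through five intermediate results. It places the model of every unobserved subgroup in a population Rashomon set (their Proposition~1), captures that whole set by a union bound (Theorem~1), deduces that every subgroup model is captured (Corollary~1), covers the VI of all these models at once (Theorem~2), and relates their VI to the target (Lemma~1). The union bound puts the unknown size of the population Rashomon set into the method itself, and two more results are needed to justify estimating that size.

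In this work, we prove the theorem directly. \textbf{Before looking at the data, we choose one subgroup to certify the left endpoint and one to certify the right endpoint.} The proof then concerns two fixed models and never mentions the population Rashomon set. It gives the guarantee established by \citet{donnelly2026}, and it remains valid at a smaller threshold that requires no count of models. The complete argument is at the start of Appendix~\ref{app:proofs}.

\section{RELATED WORK} \label{sec:related}

Our argument draws on work about (i) variable importance, (ii) the Rashomon effect, and (iii) unobserved confounding. We know of no earlier proof of the UNIVERSE guarantee other than the original.

\paragraph{Variable Importance}
The closest technique is due to \citet[Theorem~4 and Section~5]{fisher2019}. They bound the range of VI over a population Rashomon set by following only the models that attain its two extremes, and so avoid any complexity term. The idea of following two fixed models is theirs. Our contribution is to apply it to a target that need not be the VI of any model in the class, by choosing the two models according to their importance \textit{within their own unobserved subgroups}.

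\paragraph{The Rashomon Effect}
A fixed model with small expected loss is likely to belong to a slightly enlarged empirical Rashomon set. This consequence of the inequality of \citet{hoeffding1963} appears in \citet[Lemma~23]{fisher2019} and \citet[Proposition~8 of the arXiv version]{semenova2022}, and we rederive it in two lines. Confidence statements about a whole Rashomon set, as in \citet{donnelly2026} and \citet{cui2026}, answer a more demanding question than the one we need.

\paragraph{Unobserved Confounding}
The setting, the assumptions, and the interval all come from \citet{donnelly2026}. So do two elementary observations, which occur in the proof of their Lemma~1: the target is an average over subgroups, and the observed distribution is a mixture of any subgroup and its complement. In the study of partial identification, \citet{imbens2004} make the related point that covering a parameter can cost less than covering a set that contains it.

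\section{METHODS} \label{sec:methods}

Let $(X,U,Y)$ have joint distribution $\mathcal{P}_U$, where $X$ holds the recorded features, $U$ holds the missing ones, and $Y$ is a real outcome. The data $\D=\{(X_i,Y_i)\}_{i=1}^n$ are $n$ independent draws from $\Pobs$, the distribution of $(X,Y)$. As in \citet{donnelly2026}, $U$ takes values in a finite set $\mathcal{U}$, each with positive probability, and $\F$ is a finite class of models that use only $X$. Corollary~\ref{cor:ext} removes both finiteness conditions. We write $\Pin$ and $\Pout$ for the distributions of $(X,Y)$ given $U=u$ and given $U\neq u$. If $U$ is constant, we take the latter to be $\Pobs$.

The true conditional mean function is $g^*(x,u):=\E[Y\mid X=x,U=u]$. Its \textit{conditional sub-models} are $f_u:=g^*(\cdot,u)$, and $S^*:=\{f_u: u\in\mathcal{U}\}$.

Fix a function $\phi_j(f,(x,y))$ that scores the importance of variable $j$ to a model $f$ at one observation and is integrable for each $f\in S^*$. Let $\Phi_j(f,\mathcal{P})$ be its mean under a distribution $\mathcal{P}$, and let $\Phi_j(f,\D)$ be its sample mean. Following \citet[Section~3.2]{donnelly2026}, the score of $g^*$ at $(x,u,y)$ is the score of $f_u$ at $(x,y)$. Conditioning on $U$, the target is therefore
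\begin{equation} \label{eq:target}
\theta:=\Phi_j(g^*,\mathcal{P}_U)=\E\big[\phi_j(f_U,(X,Y))\big]=\sum_{u\in\mathcal{U}}\Prob(U=u)\,a_u,
\qquad a_u:=\Phi_j(f_u,\Pin).
\end{equation}

\subsection{Covering $\Phi_j(g^*,\mathcal{P}_U)$ with Two Sub-models}

Let $\ell$ be a loss with values in $[\ell_{\min},\ell_{\max}]$, and write $L(f):=\E[\ell(f,X,Y)]$ and $\hat L(f):=\frac1n\sum_{i=1}^n\ell(f,X_i,Y_i)$. Let $\lambda:\F\to\mathbb{R}$ be a regularization penalty, with $\lsup:=\sup_{f\in\F}\lambda(f)$. The analyst supplies constants $\eu$, $\tau_j$, $\alpha$, and $\gamma$ that satisfy three conditions. These correspond to Definition~1, Assumption~1, and the hypothesis of Theorem~2 (as stated in the appendix) in \citet{donnelly2026}.

\begin{assumption}[Sub-model loss] \label{as:loss}
$S^*\subseteq\F$, and $L(f)\le\eu$ for every $f\in S^*$.
\end{assumption}

\begin{assumption}[VI-drift] \label{as:drift}
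$|\Phi_j(f_u,\Pin)-\Phi_j(f_u,\Pout)|\le\tau_j$ for every $u\in\mathcal{U}$.
\end{assumption}

\begin{assumption}[VI estimation] \label{as:est}
$\Prob\big(|\Phi_j(f,\D)-\Phi_j(f,\Pobs)|\le\alpha\text{ for all }f\in S^*\big)\ge1-\gamma$.
\end{assumption}

Given $\delta\in(0,1)$ and $C\ge1$, the finite sample correction, the empirical Rashomon set, and the UNIVERSE interval are
\begin{align*}
\en&:=(\ell_{\max}-\ell_{\min})\sqrt{\frac{\ln(C/\delta)}{2n}},\\
\Rhat&:=\big\{f\in\F:\hat L(f)+\lambda(f)\le\en+\eu+\lsup\big\},\\
I_C&:=\Big[\inf_{f\in\Rhat}\Phi_j(f,\D)-\tau_j-\alpha,\ \ \sup_{f\in\Rhat}\Phi_j(f,\D)+\tau_j+\alpha\Big].
\end{align*}
The interval is empty if $\Rhat$ is empty.

\begin{theorem} \label{thm:main}
Under Assumptions~\ref{as:loss}--\ref{as:est}, for every $C\ge\min\{2,|S^*|\}$,
\[
\Prob\big(\Phi_j(g^*,\mathcal{P}_U)\in I_C\big)\ge1-(\delta+\gamma).
\]
\end{theorem}

The reason is visible in \eqref{eq:target}. Since $\theta$ is an average, there are subgroups $v$ and $w$ with $a_v\le\theta\le a_w$. Once $f_v$ is in $\Rhat$ and its VI is estimated accurately, the left endpoint is at most $a_v$, whatever happens to the other models. The model $f_w$ does the same for the right endpoint. The analyst never has to identify $v$ or $w$.

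\textbf{In particular, $C=2$ is always valid, however large $S^*$ and $\F$ are.} At this threshold, the inclusion $S^*\subseteq\Rhat$ on which the original proof rests can fail with probability arbitrarily close to one (Appendix~\ref{app:example}). That step has thus been removed from the argument, and is not implicit in it.

\subsection{Connecting to the Original Statement} \label{sec:connect}

\citet{donnelly2026} take $C$ to be an upper bound on the size of a population Rashomon set, such as $C=|\F|$, and their proof uses that this set contains $S^*$. Any such $C$ is at least $|S^*|$, so \textbf{Theorem~\ref{thm:main} contains their Theorem~3, with the same interval and the same confidence level.} Their printed wording also admits two looser readings. Their proof supports neither, and Appendix~\ref{app:elab} shows that both are false in general.

First, the printed condition on $C$ counts the \textit{penalized} set $\{f\in\F:L(f)+\lambda(f)\le\eu\}$, whereas only the unpenalized set is sure to contain $S^*$. Theorem~\ref{thm:main} closes this gap for every $C\ge2$, and hence whenever the penalized set has at least two members. If that set has one member and omits a sub-model, coverage can fail at $C=1$.

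Second, their main text states the condition on $\alpha$ one model at a time:
\begin{equation} \label{eq:pointwise}
\Prob\big(|\Phi_j(f,\D)-\Phi_j(f,\Pobs)|>\alpha\big)\le\gamma\quad\text{for each }f\in S^*.
\end{equation}
Their appendix states and uses the simultaneous form, Assumption~\ref{as:est}. Under \eqref{eq:pointwise} alone, $\gamma$ must be replaced by $2\gamma$ in the conclusion. Our proof gives this version too, along with several other extensions.

\begin{corollary} \label{cor:ext}
Let $C\ge2$, and let Assumptions~\ref{as:loss}--\ref{as:est} hold except where stated.
\begin{enumerate}
\item[(a)] If \eqref{eq:pointwise} replaces Assumption~\ref{as:est}, then $\Prob(\theta\in I_C)\ge1-(\delta+2\gamma)$. If each of the two tails in \eqref{eq:pointwise} has probability at most $\gamma/2$, the level $1-(\delta+\gamma)$ is retained.
\item[(b)] Theorem~\ref{thm:main} holds for any data-dependent choice $\hat C\ge2$.
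\item[(c)] With probability at least $1-(\delta+\gamma)$, the interval $I_C$ with the terms $\tau_j$ omitted contains $\Phi_j(f,\Pobs)$ for all $f\in S^*$.
\item[(d)] Theorem~\ref{thm:main} holds for infinite $\mathcal{U}$ and $\F$, provided that $\lsup<\infty$ and that $\phi_j(f_u,(x,y))$ is jointly measurable in $(x,u,y)$ and $\mathcal{P}_U$-integrable. Here $\Pin$ is a regular conditional distribution, and coverage is meant in inner probability if the event is not measurable.
\end{enumerate}
\end{corollary}

Part (b) applies to the practice in \citet{donnelly2026} of using an estimated Rashomon set size for $C$. They justify it asymptotically; for covering $\theta$, it is valid at every sample size as long as the estimate is at least $2$. Part (c) is their Theorem~2, again without a count of models.

\section{CONCLUSION} \label{sec:conclusion}

We proved the UNIVERSE coverage theorem by following two sub-models. Besides shortening the proof, this removes the need to bound or estimate the size of a Rashomon set. For example, at $\delta=0.1$, replacing $C=10^6$ by $C=2$ divides $\en$ by about $2.3$.

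Like the original theorem, ours concerns one variable at a time. The witnesses depend on $j$, so a simultaneous statement for several variables must keep a pair for each of them. An analyst who wants to recover every sub-model still needs a threshold that grows with their number. The constants $\eu$ and $\tau_j$ remain assumptions about unobserved quantities, and the guarantee is only as reliable as they are.

\begin{thebibliography}{9}

\bibitem[Breiman(2001)]{breiman2001}
Breiman, L. (2001). Statistical modeling: The two cultures. \textit{Statistical Science}, 16(3):199--231.

\bibitem[Cui and Yang(2026)]{cui2026}
Cui, G. and Yang, Y. (2026). Model selection and averaging: Signal strength, ordering, and oracle risks. arXiv:2611.29189.

\bibitem[Donnelly et~al.(2026)]{donnelly2026}
Donnelly, J., Katta, S., Borgonovo, E., and Rudin, C. (2026). Doctor Rashomon and the UNIVERSE of madness: Variable importance with unobserved confounding and the Rashomon effect. In \textit{Proceedings of AISTATS}, PMLR 300:802--810. arXiv:2510.12734.

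\bibitem[Fisher et~al.(2019)]{fisher2019}
Fisher, A., Rudin, C., and Dominici, F. (2019). All models are wrong, but many are useful: Learning a variable's importance by studying an entire class of prediction models simultaneously. \textit{Journal of Machine Learning Research}, 20(177):1--81.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association}, 58(301):13--30.

\bibitem[Imbens and Manski(2004)]{imbens2004}
Imbens, G.~W. and Manski, C.~F. (2004). Confidence intervals for partially identified parameters. \textit{Econometrica}, 72(6):1845--1857.

\bibitem[Semenova et~al.(2022)]{semenova2022}
Semenova, L., Rudin, C., and Parr, R. (2022). On the existence of simpler machine learning models. In \textit{ACM Conference on Fairness, Accountability, and Transparency}. arXiv:1908.01755.

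\end{thebibliography}

\appendix

\section{MOTIVATIONAL EXAMPLE} \label{app:example}

This example shows that Theorem~\ref{thm:main} applies in settings where $\Rhat$ almost never contains all of $S^*$. Let $X$ be uniform on $\{-1,1\}^K$, let $U$ be independent of $X$ and uniform on $\{1,\dots,K\}$, and let $Y$ be the $U$-th coordinate of $X$. Then $f_u$ returns the $u$-th coordinate. Take $\F=S^*$, the 0-1 loss, and $\lambda=0$. Since $L(f_u)=(1-1/K)/2$, Assumption~\ref{as:loss} holds with $\eu=1/2$. Set $C=2$, fix $\delta$, and fix $n$ large enough that $\en<1/2$.

Let $K>n$, and condition on the outcomes and unobserved values of the $n$ samples. At least $K-n$ indices $u$ are not among these unobserved values. Independently for each such $u$, the model $f_u$ misclassifies every sample with probability $2^{-n}$, in which case $f_u\notin\Rhat$. Hence
\[
\Prob(S^*\subseteq\Rhat)\le(1-2^{-n})^{K-n}\longrightarrow0\quad\text{as }K\to\infty.
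\]
Yet for every $K$, and every score $\phi_j$ with valid constants $\tau_j$ and $\alpha$, the interval $I_2$ has coverage at least $1-(\delta+\gamma)$.

\section{ELABORATION ON THE HYPOTHESES} \label{app:elab}

One family of examples refutes both of the looser readings in Section~\ref{sec:connect}. Let $n=1$ and $0\le q<1/2$. Let $U$ be uniform on $\{-1,1\}$. Independently, let $X$ equal $-1$, $0$, $1$ with probabilities $q$, $1-2q$, $q$. Set $Y=f_U(X)$, where
\[
f_u(x)=\begin{cases}x&\text{if }x\neq0,\\ u&\text{if }x=0.\end{cases}
\]
Take $\F=S^*=\{f_{-1},f_1\}$, the 0-1 loss, the penalties $\lambda(f_{-1})=0$ and $\lambda(f_1)=0.01$, and the score $\phi_j(f,(x,y))=f(x)$. Since $L(f_u)=1/2-q$, Assumption~\ref{as:loss} holds with $\eu=1/2$. Since $X$ is independent of $U$, Assumption~\ref{as:drift} holds with $\tau_j=0$. We have $a_u=\Phi_j(f_u,\Pobs)=u(1-2q)$, so $\theta=0$.

\paragraph{The condition on $C$}
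Take $q=0$, so that Assumption~\ref{as:est} holds with $\alpha=0$ for every $\gamma$. The penalized population set is $\{f_{-1}\}$, so the printed condition permits $C=1$. With $\delta=2/3$, we get $\en=\sqrt{\ln(3/2)/2}<0.46$, and the threshold defining $\Rhat$ is below $0.97$. The model $f_{-Y_1}$ has empirical loss $1$ and the model $f_{Y_1}$ has empirical loss $0$. Thus $\Rhat=\{f_{Y_1}\}$, and $I_1=\{Y_1\}$ never contains $\theta$. The claimed level $1/3-\gamma$ is positive for $\gamma<1/3$.

\paragraph{The condition on $\alpha$}
Take $q=\gamma\in(0,1/2)$ and $\alpha=2q$. With probability $1-q$ we have $\Phi_j(f_u,\D)=f_u(X_1)=u$, which is within $2q$ of its mean. So \eqref{eq:pointwise} holds. However, when $X_1\neq0$, both models have empirical importance $X_1$, and $I_C\subseteq[X_1-2q,X_1+2q]$ misses $\theta$. Coverage is therefore at most $1-2\gamma$ for all $C$ and $\delta$. This is less than $1-(\delta+\gamma)$ when $\delta<\gamma$, and letting $\delta\to0$ shows that the factor $2$ in Corollary~\ref{cor:ext}(a) cannot be reduced.

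\section{PROOFS} \label{app:proofs}

We use one published result, Hoeffding's inequality \citep[Theorem~2]{hoeffding1963}: if $W_1,\dots,W_n$ are independent and identically distributed with values in $[a,b]$, then for every $\eta\in(0,1)$,
\[
\Prob\bigg(\frac1n\sum_{i=1}^nW_i>\E[W_1]+(b-a)\sqrt{\frac{\ln(1/\eta)}{2n}}\bigg)\le\eta.
\]

\begin{theoremagain}[Covering the True Variable Importance]
Under Assumptions~\ref{as:loss}--\ref{as:est}, for every $C\ge\min\{2,|S^*|\}$, we have $\Prob(\theta\in I_C)\ge1-(\delta+\gamma)$.
\end{theoremagain}

\begin{proof}
By \eqref{eq:target}, $\theta$ is an average of the numbers $a_u$, so we can fix $v,w\in\mathcal{U}$, not depending on the data, with $a_v\le\theta\le a_w$. For $f\in\{f_v,f_w\}$,
\begin{align*}
\Prob(f\notin\Rhat)
&\le\Prob\big(\hat L(f)>L(f)+\en\big)&&\text{because $f\in\F$, $L(f)\le\eu$, and $\lambda(f)\le\lsup$}\\
&\le\delta/C&&\text{by Hoeffding's inequality.}
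\end{align*}
The set $\{f_v,f_w\}$ has at most $C$ elements. So with probability at least $1-(\delta+\gamma)$, both models lie in $\Rhat$ and the event in Assumption~\ref{as:est} occurs. Suppose this happens.

For each $u$, the distribution $\Pobs$ is a mixture of $\Pin$ and $\Pout$. Hence $\Phi_j(f_u,\Pobs)$ lies between the two numbers compared in Assumption~\ref{as:drift}, and so is within $\tau_j$ of the first, which is $a_u$. Therefore
\begin{align}
\Phi_j(f_v,\D)-\alpha-\tau_j&\le\Phi_j(f_v,\Pobs)-\tau_j\le a_v\le\theta,\label{eq:left}\\
\Phi_j(f_w,\D)+\alpha+\tau_j&\ge\Phi_j(f_w,\Pobs)+\tau_j\ge a_w\ge\theta.\label{eq:right}
\end{align}
Since $f_v,f_w\in\Rhat$, it follows that $\theta\in I_C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ext}]
(a) Assumption~\ref{as:est} was used only for the first inequality in \eqref{eq:left} and the first inequality in \eqref{eq:right}. Each concerns one tail for one fixed model. Each therefore fails with probability at most $\gamma$ under \eqref{eq:pointwise}, and at most $\gamma/2$ under the condition on the tails.

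(b) The set $\Rhat$ grows with $C$, so $I_{\hat C}\supseteq I_2$ for every dataset.

(c) Choose $f_v$ and $f_w$ instead to minimize and maximize $\Phi_j(f,\Pobs)$ over $S^*$. As before, with probability at least $1-(\delta+\gamma)$, both lie in $\Rhat$ and the event in Assumption~\ref{as:est} occurs. Then every $f\in S^*$ satisfies
\[
\Phi_j(f_v,\D)-\alpha\le\Phi_j(f_v,\Pobs)\le\Phi_j(f,\Pobs)\le\Phi_j(f_w,\Pobs)\le\Phi_j(f_w,\D)+\alpha.
\]

(d) Equation \eqref{eq:target} becomes $\theta=\E[a_U]$. An integrable random variable cannot be almost surely above its mean, nor almost surely below it, so $v$ and $w$ still exist. The mixture statement remains true when $\Prob(U=u)=0$, because then $\Pout=\Pobs$. No other step of the proof uses finiteness.
\end{proof}

\end{document}
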